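\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{The Critical Mixing Rate for Consistency of Model Selection Criteria in General Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian Information Criterion (BIC) and the model evidence are known to be strongly consistent for nested, identifiable hidden Markov models (HMMs) whose hidden chain and filter forget their past geometrically fast. We determine how much mixing is needed. Let $d$ be the dimension of the correct model, and let $\beta(n)$ bound the mixing coefficients of the candidates. Under smoothness and separation conditions, both criteria are strongly consistent if $\sum_n n^{d/2-1}\beta(n)<\infty$. For every rate that makes this series diverge, there are nested HMMs on which both fail with probability one. The corresponding condition for weak consistency is $n^{d/2}\beta(n)\to0$. No forgetting of the filter is used, and the competing models need not be identifiable. We also treat other penalties, and prove consistency for the choice between stochastic volatility models with and without jumps.
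\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) on general state spaces are a standard description of noisy time series in econometrics, engineering and the life sciences; see \citet{douc14} for their theory. A choice among several such models is commonly made with BIC \citep{schwarz} or with the evidence \citep{kass}. The first property to ask of these criteria is consistency: given enough data, they should select the smallest correct model.

For finite hidden state spaces, consistent procedures have been obtained from penalised likelihoods \citep{liu,gb} and from Bayesian arguments \citep{gr,chen}. For general state spaces, \citet{ybs} proved that BIC and the evidence are strongly consistent for nested HMMs. They assume a transition density bounded above and away from zero, identifiability, and non-singular Fisher information, and they leave the weakening of these conditions to future work. The furthest extension that we know is due to \citet{fp}. They let an observation depend on the previous one, prove strong consistency of BIC, and compute error exponents. Their conditions include $w$-uniform (hence geometric) ergodicity, a contraction condition on the likelihood recursion, identifiability, and non-singular information. Neither paper covers subgeometric mixing. Neither covers the numerical example of \citet{ybs} when the data have no jumps, since the jump size is then unidentified.

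Write $d$ for the dimension of the correct model and $\beta(n)$ for a bound on the absolute regularity coefficients of the candidates. Our results are the following.
\begin{itemize}
\item[(i)] Under smoothness and separation conditions, BIC and the evidence are strongly consistent if
\begin{equation}\label{eq:crit}
\sum_{n\ge1}n^{d/2-1}\beta(n)<\infty,
\end{equation}
and weakly consistent if $n^{d/2}\beta(n)\to0$ (Theorem \ref{th:main}). The dimensions of the competitors do not enter these two conditions. The result contains the consistency theorem of \citet{ybs}, and requires no filter forgetting, identifiability of the competitors, or nesting.
\item[(ii)] Both conditions are exact. For every sequence $\beta$ that violates one of them, the corresponding conclusion fails for some nested HMMs satisfying all the other assumptions (Theorem \ref{th:sharp}).
\item[(iii)] We bound the maximised likelihood under polynomial mixing, with the best exponent and, for fast enough mixing, the best $\log\log n$ constant (Theorem \ref{th:growth}). Every constant multiple of the BIC penalty, other than BIC itself, fails on some family where BIC succeeds.
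\item[(iv)] Both criteria are strongly consistent for the stochastic volatility example just mentioned (Corollary \ref{cor:sv}).
\end{itemize}

Several ideas in the proofs come from earlier work. Tests were used in place of filter forgetting by \citet{dmov}, for consistency of the maximum likelihood estimator, and tests built on finite-dimensional marginals of an HMM appear in \citet{gr}. \citet{marin} combine polynomial tail bounds with a prior mass condition to show convergence in probability of Bayes factors based on summary statistics; our upper bound on the evidence follows the same pattern. Comparing a maximised likelihood with a mixture is a device from universal coding \citep{liu,gb}, and controlling a likelihood through the smoothness of one of its roots goes back to \citet{ih}. Series of the type \eqref{eq:crit} arise in the work of \citet{berbee} on rates in the strong law.

Section \ref{sec:mix} describes the setting and constructs the tests. Section \ref{sec:crit} turns them into bounds on the evidence and the maximised likelihood. The consistency results are in Section \ref{sec:cons}, and their sharpness is proved in Section \ref{sec:sharp}. Section \ref{sec:sv} treats stochastic volatility, and Section \ref{sec:end} closes with some remarks.

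\section{Asymptotics under Slow Mixing}\label{sec:mix}

We compare finitely many models $\MM_1,\dots,\MM_p$. Model $\MM_k$ has a compact parameter space $\Theta_k\subset\RR^{d_k}$, $d_k\ge1$, and its dynamics are defined for $\theta$ in a bounded Borel set $U_k\supseteq\Theta_k$. Under $\PP_\theta$, the process $z_t=(x_t,y_t)$, $t\ge0$, is a Markov chain with kernel $K_\theta$ on a product $\mathsf X\times\mathsf Y$ of Polish spaces, and only $y_t$ is observed. The initial law and the kernel have jointly measurable densities w.r.t.\ a $\sigma$-finite measure $\mu\otimes\nu$, where $(\mathsf Y,\nu)$ is common to all models.

Let $f_0(\theta)$ be the initial density at $z_0$ and $f_t(\theta)$ the transition density at $(z_{t-1},z_t)$. For an HMM,
\[
f_t(\theta)=q_\theta(x_t|x_{t-1})\,g_\theta(y_t|x_t),\qquad t\ge1,
\]
but dependence on $y_{t-1}$ is allowed too. The complete and observed likelihoods are
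\[
p_\theta(z_{0:n-1})=\prod_{t=0}^{n-1}f_t(\theta),\qquad
p_\theta(y_{0:n-1})=\int p_\theta(z_{0:n-1})\,\mu^{\otimes n}(dx_{0:n-1}).
\]
We put $\FF_n=\sigma(y_{0:n-1})$ and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{as:mix}
There is a non-increasing sequence $\beta(n)\to0$, with $\beta(0)=1$, such that for every $k$ and $\theta\in U_k$ the kernel $K_\theta$ has an invariant law $\pi_\theta$ and
\[
\sup_{t\ge0}\,\EE_\theta\,\|K_\theta^n(z_t,\cdot)-\pi_\theta\|\le\beta(n),\qquad n\ge1.
\]
\end{assumption}

\noindent For an HMM the left side equals the same quantity for the hidden chain alone. For a stationary chain it is the usual coefficient of absolute regularity. The law of $z_t$ tends to $\pi_\theta$ in total variation, so the bound also holds for the chain started from $\pi_\theta$. For real $u\ge0$ set $\beta(u)=\beta(\lfloor u\rfloor)$ and $B(u)=\sum_{0\le i\le u}\beta(i)$.

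\begin{assumption}\label{as:true}
The data have law $\PP=\PP_{\theta_*}$ for some $k^*$ and $\theta_*\in\Theta_{k^*}$. Under $\PP$, the law of $z_0$ is at most $C\pi_{\theta_*}$.
\end{assumption}

\noindent We write $d=d_{k^*}$. Expectations without a subscript, and statements made w.p.~1, refer to $\PP$.

A \emph{statistic} is a measurable map $T$ from $\mathsf Y^s$, for some $s\ge1$, to the unit ball of a Euclidean space. Let $m(\theta)$ be the mean of $T(y_{0:s-1})$ for the stationary chain with parameter $\theta$, let $m_*=m(\theta_*)$, and put
\[
\hat m_N=\frac1{N-s+1}\sum_{t=0}^{N-s}T(y_{t:t+s-1}).
\]
The following inequality is of Fuk--Nagaev type; compare \citet{berbee} and \citet[Ch.~6]{rio}.

\begin{prop}\label{pr:dev}
Let Assumption \ref{as:mix} hold. For each statistic $T$ and integer $R\ge1$ there are $c,C$ such that, for all $\theta$, $N\ge s$ and $0<\rho\le1$,
\[
\PP_\theta\big[\,|\hat m_N-m(\theta)|>\rho\,\big]\le
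\Psi_N(\rho):=C\Big(\frac{B(N\rho)}{N\rho^2}\Big)^{R}+\frac C\rho\,\beta(cN\rho).
\]
\end{prop}

\begin{proof}
Treating coordinates separately and rescaling, we may suppose that $T$ takes values in $[0,1]$. Put $n=N-s+1\ge N/s$, $\xi_t=T(y_{t:t+s-1})-m(\theta)$ and $q=\lfloor n\rho/(4R)\rfloor$. If $q<2s$, then $cN\rho<1$ for a small enough $c$, and the bound is trivial.

Otherwise $q\ge n\rho/(8R)$. Divide $\{0,\dots,n-1\}$ into consecutive blocks of length $q$, the last possibly shorter. Discard the first block, which contributes at most $q\le n\rho/4$ to $|\sum\xi_t|$, and group the others by parity. If $|\sum\xi_t|>n\rho$, the sum over one group exceeds $Rq$ in modulus.

Each remaining block starts at least $q/2$ steps after time $0$, and at least $q/2$ steps after the last variable used by the preceding block of its group. By the Markov property and induction, the block sums of a group are therefore within total variation distance $(n/q)\beta(q/2)$ of independent variables with the corresponding stationary laws.

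These independent variables are centred and bounded by $q$. In the stationary chain, $|\mathrm{Cov}(\xi_0,\xi_i)|\le\beta(i-s+1)$ for $i\ge s$, so their total variance is at most $v=4snB(q)$. Bennett's inequality bounds the probability that their sum exceeds $x$ in modulus by $2\{ev/(qx)\}^{x/q}$. Taking $x=Rq$ gives the bound
\[
4\big\{ev/(Rq^2)\big\}^R+2(n/q)\,\beta(q/2),
\]
which is at most $\Psi_N(\rho)$ for suitable $c,C$.
\end{proof}

The next condition replaces identifiability and non-singularity of the Fisher information.

\begin{assumption}\label{as:sep}
For each $k\ne k^*$ there are a statistic $T$ and an exponent $\kappa>\max\{d,1+d/2\}$ such that
\begin{equation}\label{eq:vol}
\mathrm{Leb}\{\theta\in U_k:|m(\theta)-m_*|\le\rho\}\le C\rho^{\kappa},\qquad\rho>0.
\end{equation}
\end{assumption}

\begin{rem}
If $m$ stays away from $m_*$, as is typical of an incorrect model, \eqref{eq:vol} holds for every $\kappa$. If a larger model represents the truth at a point $\theta_*^k$ and $|m(\theta)-m_*|\ge c|\theta-\theta_*^k|$, it holds with $\kappa=d_k\ge d+1$. It also suffices for $|m(\theta)-m_*|$ to control $d+1$ coordinates in this way, the others being unidentified. Some condition is needed, since a duplicate of a regular correct model has $\kappa=d$.
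\end{rem}

From now on $N$ runs over large powers of two, and $\sum_N$ denotes a sum over these values. Given a model $\MM_k$, a statistic, radii $\rho_N\to0$ and $\tau\in(0,1]$, define
\[
A_N=\{|\hat m_N-m_*|\le\rho_N\}\in\FF_N,\qquad
I_N(\tau)=\int_{U_k}\PP_\theta[A_N]^\tau\,d\theta .
\]
Call the radii \emph{admissible} if $\sum_N\PP[A_N^c]<\infty$.

\begin{prop}\label{pr:test}
Let Assumptions \ref{as:mix}--\ref{as:true} hold, and let $\MM_k$ satisfy \eqref{eq:vol} for some $\kappa>0$.
\begin{itemize}
\item[(i)] Suppose $\beta(n)=O(n^{-\gamma})$ with $\gamma>0$, and put $\gamma_0=\min\{\gamma,1\}$. If $0<b<\gamma_0/(1+\gamma_0)$, the radii $\rho_N=N^{-b}$ are admissible and
\[
I_N(\tau)\le C\,(N^{-b\kappa}+N^{-\gamma\tau})\log N.
\]
\item[(ii)] If in addition $\gamma>1$ and $\gamma\tau>\kappa/2$, then for each $\epsilon>0$ the radii $\rho_N=N^{-1/2}(\log N)^\epsilon$ are admissible and $I_N(\tau)\le C\rho_N^\kappa$.
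\item[(iii)] Let $\kappa>\max\{d,1+d/2\}$. If $n^{d/2}\beta(n)\to0$, there are admissible radii with $N^{d/2}I_N(1)\to0$. Under \eqref{eq:crit}, there are admissible radii with $\sum_NN^{d/2}I_N(1)<\infty$.
\end{itemize}
\end{prop}

\begin{proof}
Proposition \ref{pr:dev} gives $\PP[A_N^c]\le\Psi_N(\rho_N)$. If $2\rho<|m(\theta)-m_*|\le4\rho$ and $\rho\ge\rho_N$, it also gives $\PP_\theta[A_N]\le\Psi_N(\rho)$. Hence
\begin{equation}\label{eq:shell}
I_N(\tau)\le C\rho_N^\kappa+C\sum_\rho\rho^\kappa\,\Psi_N(\rho)^\tau,
\end{equation}
where $\rho$ runs over the $O(\log N)$ numbers $2^{-l}$ in $[\rho_N,1]$.

(i) Choose $\gamma'<\gamma_0$ with $\delta:=\gamma'-b(1+\gamma')>0$. We have $B(u)\le Cu^{1-\gamma'}$ for $u\ge1$. For $\rho\ge\rho_N$, both $B(N\rho)/(N\rho^2)$ and $\beta(cN\rho)/\rho$ are therefore at most $CN^{-\delta}$. This proves admissibility. Taking $R$ large in \eqref{eq:shell}, we get
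\begin{equation}\label{eq:shell2}
I_N(\tau)\le CN^{-b\kappa}+C\sum_\rho\rho^{\kappa-\tau}\beta(cN\rho)^\tau .
\end{equation}
Each summand is at most $C\rho^\kappa(\rho^{-1-\gamma}N^{-\gamma})^\tau$. This is monotone in $\rho$, and its values at $\rho_N$ and $1$ are at most $CN^{-b\kappa}$ and $CN^{-\gamma\tau}$.

(ii) Now $B$ is bounded, so $\Psi_N(\rho)\le C(N\rho^2)^{-R}+C\rho^{-1-\gamma}N^{-\gamma}$. Choose $R$ with $2R\epsilon>1$ and $2R\tau>\kappa$. Then $\Psi_N(\rho_N)$ is summable over $N$. The first term of $\Psi_N$ contributes at most $C\rho_N^\kappa$ to \eqref{eq:shell}. By the same monotonicity as in (i), the second contributes at most
\[
C\big(N^{-\gamma\tau}+\rho_N^\kappa N^{\tau(1-\gamma)/2}\big)\log N\le C\rho_N^\kappa.
\]

(iii) Put $\omega(u)=u^{d/2}\beta(u)$. As $\beta$ is monotone, \eqref{eq:crit} is equivalent to $\sum_{i\in\mathbb Z}\omega(2^i)<\infty$, and it implies $\omega(u)\to0$ as $u\to\infty$. In both cases we may thus apply (i) with $\gamma=d/2$. The exponent $b$ can be taken close to $1/2$ if $d\ge2$, and close to $1/3$ if $d=1$, so we can arrange $b\kappa>d/2$. Decrease $c$ to a power of two. By \eqref{eq:shell2},
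\[
N^{d/2}I_N(1)\le CN^{d/2-b\kappa}+C\sum_{l\ge0}2^{-l(\kappa-1-d/2)}\,\omega(c2^{-l}N).
\]
The weights are summable over $l$. The first claim follows by dominated convergence, and the second by summing over $N$ first.
\end{proof}

\section{Bounds on Model Selection Criteria}\label{sec:crit}

Let $\varpi_k$ be a prior density on $\Theta_k$, and define
\[
L_n(\theta)=\frac{p_\theta(y_{0:n-1})}{p_{\theta_*}(y_{0:n-1})},\qquad
Z_n^k=\int_{\Theta_k}L_n(\theta)\varpi_k(\theta)\,d\theta,\qquad
\hat L_n^k=\sup_{\theta\in\Theta_k}L_n(\theta).
\]
The evidence selects the model with the largest $Z_n^k$. Up to a term common to all models,
\[
\mathrm{BIC}_n(\MM_k)=-2\log\hat L_n^k+d_k\log n.
\]
We also write $\bar L_n^k=\int_{U_k}L_n(\theta)\,d\theta$.

We use one standard fact. Let $\mathbb Q$ be a finite measure on the observation sequences, and let $W_n$ be the density on $\FF_n$ of its absolutely continuous part w.r.t.\ $\PP$. Then $(W_n)$ is a non-negative $\PP$-supermartingale, and the maximal inequality gives
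\begin{equation}\label{eq:ville}
\PP\Big[A_N\cap\Big\{\sup_{n\ge N}W_n>u\Big\}\Big]\le\mathbb Q[A_N]/u,\qquad u>0.
\end{equation}

\subsection{The Evidence}

The upper bound requires no smoothness.

\begin{prop}\label{pr:upper}
Let the radii be admissible and let $u_N>0$. If $\sum_NI_N(1)/u_N<\infty$, then $\max_{N\le n\le2N}\bar L_n^k/u_N\to0$ w.p.~1. If $I_N(1)/u_N\to0$, the convergence holds in probability.
\end{prop}

\begin{proof}
Apply \eqref{eq:ville} with $\mathbb Q=\int_{U_k}\PP_\theta\,d\theta$ and $u=\epsilon u_N$, for any $\epsilon>0$. Here $W_n=\bar L_n^k$ and $\mathbb Q[A_N]=I_N(1)$. Add $\PP[A_N^c]$ and, for the first claim, use the Borel--Cantelli lemma.
\end{proof}

The lower bound involves the correct model only, near $\theta_*$.

\begin{assumption}\label{as:ev}
The prior densities are bounded, $\theta_*$ is interior to $\Theta_{k^*}$, and $\varpi_{k^*}$ is bounded away from zero near $\theta_*$. For some $\epsilon>0$, w.p.~1,
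\[
f_t(\theta_*+h)\,f_t(\theta_*-h)\ge f_t(\theta_*)^2e^{-H_t|h|^2},\qquad|h|\le\epsilon,\ t\ge0.
\]
Here $H_0\ge0$ is integrable and $H_t=H'(y_t)+H''(z_{t-1},z_t)$ for $t\ge1$, with non-negative $H'\in L_1$ and $H''\in L_{1+\delta}$, for some $\delta>0$, under the true stationary law.
\end{assumption}

\noindent The inequality holds whenever $H_t$ bounds the Hessian of $\log f_t$ near $\theta_*$.

\begin{prop}\label{pr:lower}
Under Assumptions \ref{as:mix}, \ref{as:true} and \ref{as:ev}, $\liminf_nn^{d/2}Z_n^{k^*}>0$ w.p.~1.
\end{prop}

\begin{proof}
Put $\bar H_n=n^{-1}\sum_{t<n}H_t$ and take $|h|\le n^{-1/2}\le\epsilon$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\tfrac12\big\{p_{\theta_*+h}(z_{0:n-1})+p_{\theta_*-h}(z_{0:n-1})\big\}\ge p_{\theta_*}(z_{0:n-1})\,e^{-\bar H_n/2}.
\end{equation}
Integrate over $h$ and $x_{0:n-1}$, and apply Jensen's inequality. For large $n$ this yields
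\[
Z_n^{k^*}\ge c\,n^{-d/2}\exp\big\{-\tfrac12\EE[\bar H_n|\FF_n]\big\}.
\]
The law $\PP$ is bounded by a multiple of the stationary law. By the dominated ergodic theorem in $L_{1+\delta}$, the variable $G=H_0+\sup_nn^{-1}\sum_{1\le t<n}H''(z_{t-1},z_t)$ is therefore integrable. Now
\[
\EE[\bar H_n|\FF_n]\le n^{-1}\sum_{t<n}H'(y_t)+\EE[G|\FF_n].
\]
Both terms converge to finite limits w.p.~1, by Birkhoff's theorem and martingale convergence.
\end{proof}

\subsection{BIC}

To bound a supremum we need some smoothness of the competitors. We give two alternative conditions, both on the factors $f_t$.

\begin{assumption}\label{as:bic}
For each $k\ne k^*$ there is a compact, possibly empty, set $\Theta_k'\subseteq\Theta_k$ such that, w.p.~1,
\begin{equation}\label{eq:rest}
\limsup_n\ n^{-1}\sup_{\theta\in\Theta_k\setminus\Theta_k'}\log L_n(\theta)<0,
\end{equation}
and one of the following holds.
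\begin{itemize}
\item[(a)] For some $\epsilon>0$, all $\theta\in\Theta_k'$, $|h|\le\epsilon$, $t\ge0$ and all values of the variables, we have $\theta\pm h\in U_k$ and
\[
f_t(\theta+h)\,f_t(\theta-h)\ge f_t(\theta)^2e^{-H(y_t)|h|^2},
\]
where $H\ge0$ is integrable under the true stationary law. In this case set $r_k=\infty$.
\item[(b)] $\Theta_k'$ is a non-degenerate box on which each $f_t$ is positive and continuously differentiable. Under $\PP_\theta$, the vectors $\nabla\log f_t(\theta)$ are centred martingale increments for the filtration of $(z_t)$. For some finite $r_k>d_k$ with $r_k\ge2$,
\[
\sup_{t\ge0,\ \theta\in\Theta_k'}\EE_\theta|\nabla\log f_t(\theta)|^{r_k}<\infty.
\]
\end{itemize}
\end{assumption}

\noindent In our examples $\Theta_k'=\Theta_k$, and \eqref{eq:rest} is void. Smaller sets are allowed in order to include the local assumptions of \citet{ybs}.

\begin{prop}\label{pr:sup}
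Let Assumptions \ref{as:mix}--\ref{as:true} hold and let $\MM_k$ satisfy the conditions in Assumption \ref{as:bic}. Take $\tau=1$ in case (a) and $0<\tau<1-d_k/r_k$ in case (b). Let the radii be admissible and let $|\log u_N|=O(\log N)$. If
\[
\sum_NN^{d_k/2}I_N(\tau)/u_N<\infty,
\]
then $\max_{N\le n\le2N}\hat L_n^k/u_N\to0$ w.p.~1. If the terms of this series tend to zero, the convergence holds in probability.
\end{prop}

\begin{proof}
By \eqref{eq:rest} it suffices to treat the supremum over $\Theta_k'$.

(a) Inequality \eqref{eq:amgm} holds at every $\theta\in\Theta_k'$, with $\bar H_n=n^{-1}\sum_{t<n}H(y_t)$. This average does not involve the hidden variables and is bounded in $n$ w.p.~1. Integration over $h$ and $x_{0:n-1}$ gives, for large $n$,
\[
\sup_{\Theta_k'}L_n\le Ce^{\bar H_n/2}\,n^{d_k/2}\,\bar L_n^k.
\]
Now apply Proposition \ref{pr:upper}.

(b) Put $a=r_k(1-\tau)>d_k$. The Sobolev embedding on cubes of side $\delta$ shows that, for small $\delta$ and all continuously differentiable $F$,
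\[
\sup_{\Theta_k'}|F|^a\le C\delta^{-d_k}\int_{\Theta_k'}\big(|F|^a+\delta^a|\nabla F|^a\big)\,d\theta.
\]
Use this with $\delta=N^{-1/2}$ and $F(\theta)=p_\theta(z_{0:n-1})^{1/a}$, and integrate over $x_{0:n-1}$. With $S_n(\theta)=\sum_{t<n}\nabla\log f_t(\theta)$, we obtain
\[
\sup_{\Theta_k'}L_n\le CN^{d_k/2}\int_{\Theta_k'}L_n(\theta)\,\EE_\theta\big[\,1+|S_n(\theta)/\sqrt N|^a\,\big|\,\FF_n\big]\,d\theta.
\]
Let $N\le n\le2N$ and $V_\theta=1+|S_{2N}(\theta)/\sqrt N|^a$. Since $S_n(\theta)$ is a $\PP_\theta$-martingale, the conditional expectation above is at most $\EE_\theta[V_\theta|\FF_n]$. Thus $\sup_{\Theta_k'}L_n\le CN^{d_k/2}W_n$ w.p.~1, where $W_n$ is the supermartingale associated with
\[
\mathbb Q[A]=\int_{\Theta_k'}\EE_\theta[V_\theta1_A]\,d\theta.
\]
Burkholder's inequality gives $\EE_\theta|S_{2N}(\theta)|^{r_k}\le CN^{r_k/2}$. By H\"older's inequality, $\mathbb Q[A_N]\le CI_N(\tau)$. The claims follow from \eqref{eq:ville} as before.
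\end{proof}

\section{BIC and Evidence Consistency Properties}\label{sec:cons}

\begin{define}
A criterion that selects the index $\hat k_n$ from $y_{0:n-1}$ is \emph{strongly consistent} if $\hat k_n\to k^*$ w.p.~1, and \emph{weakly consistent} if $\PP[\hat k_n=k^*]\to1$.
\end{define}

\subsection{Asymptotic Properties of BIC and Evidence}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:mix}--\ref{as:sep} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:ev}, the evidence is strongly consistent if \eqref{eq:crit} holds, and weakly consistent if $n^{d/2}\beta(n)\to0$.
\item[(ii)] Under Assumption \ref{as:bic}, with alternative (a) for each $k\ne k^*$, the same two statements hold for BIC.
\item[(iii)] Under Assumption \ref{as:bic}, with either alternative, BIC is strongly consistent if $\beta(n)=O(n^{-\gamma})$ and $\gamma(1-d_k/r_k)>d/2$ for each $k\ne k^*$.
\end{itemize}
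\end{theorem}

\begin{proof}
Fix $k\ne k^*$. In (i) and (ii), limits are taken w.p.~1 under \eqref{eq:crit}, and in probability under the weaker condition.

(i) Propositions \ref{pr:test}(iii) and \ref{pr:upper}, with $u_N=N^{-d/2}$, give $n^{d/2}Z_n^k\le Cn^{d/2}\bar L_n^k\to0$. By Proposition \ref{pr:lower}, $Z_n^k/Z_n^{k^*}\to0$.

(ii) Propositions \ref{pr:test}(iii) and \ref{pr:sup}, with $u_N=N^{(d_k-d)/2}$, give $n^{(d-d_k)/2}\hat L_n^k\to0$. As $\hat L_n^{k^*}\ge1$,
\[
\mathrm{BIC}_n(\MM_k)-\mathrm{BIC}_n(\MM_{k^*})\ge-2\log\big(n^{(d-d_k)/2}\hat L_n^k\big)\longrightarrow\infty.
\]

(iii) Choose $\tau$ as in Proposition \ref{pr:sup} with $\gamma\tau>d/2$. Since $\gamma>d/2$, we can choose $b$ with $b\kappa>d/2$, as in the proof of Proposition \ref{pr:test}(iii). Proposition \ref{pr:test}(i) then gives $\sum_NN^{d/2}I_N(\tau)<\infty$, and we conclude as in (ii).
\end{proof}

\subsection{The Strongly Mixing Case}

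We check that Theorem \ref{th:main} contains Proposition 9 of \citet{ybs}. They consider nested HMMs with $q_\theta,g_\theta$ continuous in $\theta$ and $0<\sigma^-\le q_\theta\le\sigma^+<\infty$, where $\mu$ is a probability measure. The hidden chain starts from its true stationary law for every $\theta$. For $k\ge k^*$ the true parameter $\theta_*^k$ is interior. Near it, the first two derivatives of $\log q_\theta$ are bounded, and those of $\log g_\theta(y|x)$ are bounded by functions of $y$ in $L_{2+\delta}$ and $L_1$, respectively.

We use two results that they establish under their full hypotheses (their Propositions 2, 5 and 8).
\begin{itemize}
\item[(R1)] Condition \eqref{eq:rest} holds with $\Theta_k'=\emptyset$ for $k<k^*$, and with $\Theta_k'$ any small closed ball centred at $\theta_*^k$ for $k>k^*$.
\item[(R2)] For $k>k^*$, the normalised score $n^{-1/2}\nabla\log p_{\theta_*^k}(y_{0:n-1})$ is bounded in $L_2$ and converges in law to a non-degenerate centred Gaussian vector $Y$.
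\end{itemize}
The main step below passes from the Fisher information to a finite-dimensional marginal; see \citet{douc05} for a result of this kind.

\begin{prop}\label{pr:ybs}
The hypotheses of \citet[Proposition 9]{ybs}, with priors as in Assumption \ref{as:ev}, imply Assumptions \ref{as:mix}--\ref{as:ev} and \ref{as:bic}(a), with $U_k=\Theta_k$ and $\beta(n)=(1-\sigma^-)^n$.
\end{prop}

\begin{proof}
Assumption \ref{as:mix} is Doeblin's bound. Assumptions \ref{as:true}, \ref{as:ev} and \ref{as:bic}(a) follow at once from the description above and (R1). It remains to verify Assumption \ref{as:sep}.

The stationary mean of every statistic is continuous in $\theta$, by Scheff\'e's lemma and uniform ergodicity. All stationary densities of the hidden chain lie in $[\sigma^-,\sigma^+]$. So if $\theta$ gives the true stationary law of the observations, then $L_n(\theta)\ge\sigma^-/\sigma^+$ w.p.~1. By (R1), this cannot happen for $k<k^*$, and it forces $\theta=\theta_*^k$ for $k>k^*$. Finitely many statistics can be combined into one. By compactness, it therefore suffices to find, for $k>k^*$, a statistic with $|m(\theta)-m_*|\ge c|h|$ when $h=\theta-\theta_*^k$ is small.

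Let $S=\nabla\log p_{\theta_*^k}(y_{0:s-1})$. For an $\FF_s$-measurable $F$ with values in $[0,1]$, the inequality $e^x\ge1+x$, the Hessian bounds and Fisher's identity give
\[
\EE_\theta F\ge\EE\Big[F\Big(1+\sum_{t<s}\log\frac{f_t(\theta)}{f_t(\theta_*^k)}\Big)\Big]\ge\EE F+h^\top\EE[FS]-C_s|h|^2 .
\]
The choice $F=1$ shows that $\EE S=0$. Applying the inequality to $1-F$ as well, we get $\EE_\theta F=\EE F+h^\top\EE[FS]+O(|h|^2)$.

Take $T=s^{-1/2}S\,1\{|S|\le\sqrt s\}$. By (R2), $s^{-1/2}\EE[TS^\top]$ tends to the positive definite matrix $\EE[YY^\top1\{|Y|\le1\}]$. Hence, for large $s$,
\[
|\EE_\theta T-m_*|\ge c\sqrt s\,|h|-C_s|h|^2.
\]
The hidden kernels at $\theta$ and $\theta_*^k$ differ by at most $C|h|$ in total variation, uniformly in the starting point. By Doeblin's contraction, their invariant laws differ by at most $C|h|/\sigma^-$. Thus $|\EE_\theta T-m(\theta)|\le C|h|$, with $C$ independent of $s$. Fixing $s$ large completes the proof.
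\end{proof}

\subsection{General Penalties}

\begin{theorem}\label{th:growth}
Let Assumptions \ref{as:mix}--\ref{as:true} hold with $\beta(n)=O(n^{-\gamma})$, $\gamma>0$. Let $\MM_k$, where $k=k^*$ is allowed, satisfy \eqref{eq:vol} for some $\kappa\ge2$ and the conditions in Assumption \ref{as:bic}. Put $\gamma_k=\gamma(1-d_k/r_k)$. Then, w.p.~1,
\[
\limsup_n\frac{\log\hat L_n^k}{\log n}\le\frac{d_k}2-\min\Big\{\frac\kappa2,\gamma_k\Big\}.
\]
If $\kappa=d_k<2\gamma_k$, then, w.p.~1,
\[
\limsup_n\frac{\log\hat L_n^k}{\log\log n}\le1.
\]
\end{theorem}

\begin{proof}
By Propositions \ref{pr:test}(i) and \ref{pr:sup}, the first upper limit is at most $d_k/2-\min\{b\kappa,\gamma\tau\}$. Let $b\to\gamma_0/(1+\gamma_0)$ and $\tau\to1-d_k/r_k$. This gives the claim for $\gamma\ge1$. For $\gamma<1$ it does too, because $\kappa\gamma/(1+\gamma)\ge\gamma\ge\gamma_k$.

For the second claim, choose $\tau$ with $\gamma\tau>d_k/2\ge1$. Proposition \ref{pr:test}(ii) gives $N^{d_k/2}I_N(\tau)\le C(\log N)^{\epsilon d_k}$. Apply Proposition \ref{pr:sup} with $u_N=(\log N)^{1+\epsilon(d_k+1)}$ and let $\epsilon\to0$.
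\end{proof}

\noindent The constant $1$ is attained for i.i.d.\ Gaussian location models, by the classical Law of the Iterated Logarithm. It is the constant found by \citet{hq} for autoregressions.

Call a nested family with $d_1<\dots<d_p$ \emph{regular} if Assumptions \ref{as:mix}, \ref{as:true} and \ref{as:bic}(a) hold, and \eqref{eq:vol} holds with $\kappa=d_k$ for $k>k^*$ and with every $\kappa$ for $k<k^*$. Consider the criterion that minimises $-\log\hat L_n^k+pen_n(k)$.

\begin{cor}\label{cor:pen}
For a regular family with $\beta(n)=O(n^{-\gamma})$, $\gamma>0$, the criterion is strongly consistent in each of the following cases.
\begin{itemize}
\item[(i)] $pen_n(k)=\frac\lambda2d_k\log n$ with $\lambda>0$, and $2\gamma>\lambda d+(1-\lambda)d_k$ for all $k\ne k^*$.
\item[(ii)] $pen_n(k)=\lambda d_k\log\log n$ with $\lambda>1$, and $2\gamma>d_k$ for all $k\ne k^*$.
\end{itemize}
\end{cor}

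\begin{proof}
The first bound in Theorem \ref{th:growth} is $\max\{d_k/2-\gamma,0\}$ for $k>k^*$ and $d_k/2-\gamma$ for $k<k^*$. In case (i) it is less than $\lambda(d_k-d)/2$. In case (ii) it is negative for $k<k^*$, and the second bound applies for $k>k^*$. Since $\hat L_n^{k^*}\ge1$, the result follows.
\end{proof}

\section{Sharpness of the Mixing Conditions}\label{sec:sharp}

Consider two nested HMMs with uniform priors: a correct model of dimension $d\ge1$ and a competitor of dimension $D\ge1$, $D\ne d$. Let $\Lambda_n$ be the maximised log-likelihood of the competitor minus that of the correct model.

\begin{theorem}\label{th:sharp}
Let $\beta(n)\to0$ be non-increasing, with $\beta(0)=1$.
\begin{itemize}
\item[(i)] Suppose that $D>d$ and that \eqref{eq:crit} fails. There is a regular pair, satisfying Assumptions \ref{as:mix}--\ref{as:ev} and \ref{as:bic}(a) with this $\beta$, for which w.p.~1 both BIC and the evidence select the competitor infinitely often.
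\item[(ii)] Suppose that $D>d$ and $n^{d/2}\beta(n)\not\to0$. There is such a pair for which neither criterion is weakly consistent.
\item[(iii)] Let $\gamma>0$, with $\gamma\ge d/2$ if $D<d$. There is a regular pair with mixing rate $O(n^{-\gamma})$ for which $\limsup_n\Lambda_n/\log n\ge D/2-\gamma$ w.p.~1.
\end{itemize}
\end{theorem}

In the construction, a wrong parameter occasionally sends the hidden chain into a regime, of length of order $N$, where the observations imitate the truth. During this regime a hidden counter measures $\theta$ to accuracy $N^{-1/2}$ and discloses the result through a rare observation. Maximising over $\theta$ then gains a factor $N^{D/2}$, which cancels the whole BIC penalty of the competitor.

\begin{proof}
Put $\bar d=\max\{d,D\}$, $\Theta=[\frac18,\frac78]^{\bar d}$, $U=[\frac1{16},\frac{15}{16}]^{\bar d}$ and $\theta_*=(\frac14,\dots,\frac14)$. If $D>d$, the competitor has parameter space $\Theta$, and the correct model fixes $\theta_i=\frac14$ for $i>d$. If $D<d$, the correct model has parameter space $\Theta$, and the competitor fixes $\theta_i=\frac12$ for $i>D$. The sets $U_k$ are the corresponding slices of $U$.

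For $j\ge2$ let $N_j=2^j$. The construction depends on weights $w_j\ge0$ with $\sum_jw_j\le1/20$, and on numbers $\epsilon_j\in(0,1]$, chosen in Step 5. Indices with $w_j=0$ are omitted. The constants in Step 4 do not depend on these choices.

\medskip\noindent\emph{1. The hidden chain.} It has one component for each $j$. Component $j$ is either asleep, or awake with an age in $\{0,\dots,5N_j-1\}$ and a counter in $\mathbb Z_+^D$. Only finitely many components are awake, so the state space is countable.

At each step, draw one vector $\xi$ with independent Bernoulli$(\theta_i)$ coordinates, $i\le D$. Independently, reset each component $j$ with probability $w_j/N_j$; it is then awake, with age $0$ and counter $0$. A component that is not reset moves as follows. If it was asleep or had age $5N_j-1$, it is now asleep. Otherwise its age increases by one, and $\xi$ is added to its counter if the new age lies in $[N_j,2N_j)$.

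Running these rules from time $-\infty$ defines an invariant law, because component $j$ depends only on the last $5N_j$ draws. Under this law the ages of different components are independent, their distribution does not depend on $\theta$, and component $j$ is awake with probability at most $5w_j$. For every $\theta$ we start the hidden chain from its invariant law at $\theta_*$. The ages are then stationary.

At any time $t$, take an independent stationary copy of the state and drive both chains by the same future draws. After $n$ steps their $j$th components agree if $5N_j\le n$, or if both were asleep at time $t$. The quantity in Assumption \ref{as:mix} is therefore at most
\begin{equation}\label{eq:mixex}
10\sum_{j:\,5N_j>n}w_j.
\end{equation}

\noindent\emph{2. The observations.} Let $y=(e,u,v)\in\{0,1\}^{\bar d}\times(0,1)\times(\RR/\mathbb Z)^D$. Fix a smooth $\psi:\RR\to[0,1]$ equal to $0$ on $(-\infty,\frac38]$ and to $1$ on $[\frac12,\infty)$, and put $\chi(\theta)=\psi(\theta_D)^{2D}$. Given the hidden state, $e$ has independent coordinates and is independent of $(u,v)$.

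If all components are asleep, $e$ has mean $\theta$ and $(u,v)$ is uniform. Otherwise $e$ has mean $\theta_*+(1-\chi(\theta))(\theta-\theta_*)$, and we look at the awake component with the largest index $j$. If its age is less than $2N_j$, then $(u,v)$ is uniform. If its age is at least $2N_j$ and its counter is $\mathbf c$, then $(u,v)$ has density $1+\chi(\theta)\Delta$, where
\[
\Delta=M_j\,1\big\{u\in J_j,\ |v-\mathbf c/N_j|_\infty\le N_j^{-1/2}\big\}-N_j^{-1},
\]
\[
J_j=\big(N_j^{-1},(1+\epsilon_j)N_j^{-1}\big),\qquad M_j=\epsilon_j^{-1}\big(\sqrt{N_j}/2\big)^D .
\]
Distances are taken on the torus, and $\Delta$ integrates to zero.

When $\chi(\theta)=0$, the observations are i.i.d., with $e$ of mean $\theta$ and $(u,v)$ uniform. This is the case at $\theta_*$ and, if $D>d$, throughout the correct model.

\medskip\noindent\emph{3. The assumptions.} Some component is awake with stationary probability at most $1/4$. The stationary mean of $e$ is thus at distance at least $\frac34|\theta-\theta_*|$ from $\theta_*$. This gives \eqref{eq:vol} with $\kappa=\bar d$ for the larger model, and with every $\kappa$ for the competitor when $D<d$.

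Each transition probability is a factor free of $\theta$, multiplied either by $1$ or by the probability of one value of $\xi$. Hence the non-zero transition probabilities have log-Hessians bounded uniformly on $U$. The same is true of the emission probabilities of $e$.

For the remaining factor, derivatives in $\theta_D$ satisfy $|\chi'|\le C\chi^{1-1/(2D)}$ and $|\chi''|\le C\chi^{1-1/D}$. Also $\Delta\ge-1/4$, and $\chi^{1-a}\Delta/(1+\chi\Delta)\le\Delta^a$ when $\Delta\ge0$ and $0<a\le1$. It follows that
\[
\big|\{\log(1+\chi\Delta)\}''\big|\le C+C\sum_jM_j^{1/D}\,1\{u\in J_j\}.
\]
The right side depends on $y$ only, and its true mean is at most $C+C\sum_jN_j^{-1/2}<\infty$. So Assumption \ref{as:ev} holds, both models satisfy the conditions in Assumption \ref{as:bic}(a) with $\Theta_k'=\Theta_k$, and the pair is regular.

\medskip\noindent\emph{4. The likelihood of the competitor.} Write $N=N_j$ and define
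\[
E_j=\big\{u_t\in J_j\text{ and }v_t\in[\tfrac58,\tfrac34]^D\text{ for some }t\in[2N,4N)\big\}.
\]
The time windows are disjoint. Under $\PP$ these events are therefore independent, and $\PP[E_j]\ge8^{-D}\epsilon_j$.

Fix data in $E_j$ and a time $t$ as in its definition. Consider the parameters of the competitor with $|\theta_i-v_{t,i}|\le\frac14N^{-1/2}$ for $i\le D$. They form a cube of volume $2^{-D}N^{-D/2}$ on which $\chi=1$. For such a $\theta$, let $G$ be the set of hidden paths with the following properties.
\begin{itemize}
\item At time $0$, component $j$ is awake with age less than $N$, and so has counter $0$. This has probability $1-(1-w_j/N)^N\ge w_j/2$.
\item The components above $j$ are asleep at time $0$, and no component $i\ge j$ is reset at times $1,\dots,4N-1$. This is independent of the first property and has probability at least $1-9\sum_iw_i\ge1/2$.
\item After its $N$ additions, the counter $\mathbf c$ of component $j$ satisfies $|\mathbf c_i/N-\theta_i|\le\frac34N^{-1/2}$ for $i\le D$. Given the first two properties, this has probability at least $(5/9)^D$, by Chebyshev's inequality.
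\end{itemize}
Thus $\PP_\theta[G]\ge cw_j$.

Along a path in $G$, component $j$ is the highest awake component at times $0,\dots,4N-1$, and $e$ has its true distribution. Each ratio of the emission density to the true i.i.d.\ density is then at least $1-1/N$. At time $t$ the age is at least $2N$ and $|v_t-\mathbf c/N|_\infty\le N^{-1/2}$, so the ratio is at least $M_j$. Summing over $G$ gives
\[
L_{4N}(\theta)\ge cw_j(1-1/N)^{4N}M_j.
\]
Consequently, on $E_j$, the competitor $\MM_k$ satisfies
\begin{equation}\label{eq:low}
\hat L_{4N_j}^k\ge c\,\frac{w_j}{\epsilon_j}\,N_j^{D/2},\qquad Z_{4N_j}^k\ge c\,\frac{w_j}{\epsilon_j}.
\end{equation}

\noindent\emph{5. Conclusion.} Suppose first that $D>d$. Let $\bar e$ be the average of $e_0,\dots,e_{n-1}$ and put $\zeta_n=\frac{16}3n\sum_{i\le d}(\bar e_i-\frac14)^2$, so that $\EE\zeta_n=d$. In the correct model, the $\chi^2$ upper bound and Pinsker's lower bound on Bernoulli relative entropy give
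\[
\log L_n(\theta)\le\zeta_n-2n\sum_{i\le d}(\theta_i-\bar e_i)^2.
\]
Hence $\hat L_n^{k^*}\le e^{\zeta_n}$ and $Z_n^{k^*}\le Cn^{-d/2}e^{\zeta_n}$. Put $\delta_j=N_j^{d/2}w_j$. By \eqref{eq:low}, on $E_j$ and for $n=4N_j$,
\begin{equation}\label{eq:both}
\min\Big\{\frac{Z_n^k}{Z_n^{k^*}},\ \exp\frac{\mathrm{BIC}_n(\MM_{k^*})-\mathrm{BIC}_n(\MM_k)}2\Big\}\ge c\,\frac{\delta_j}{\epsilon_j}\,e^{-\zeta_n},
\end{equation}
where $c$ depends only on $d$ and $D$.

For (i) and (ii), set $b_j=\min\{\beta(8N_j),N_j^{-d/2}\}$ and $w_j=(b_j-b_{j+1})/20$. The sum \eqref{eq:mixex} telescopes and is at most $\beta(n)$. Moreover
\begin{equation}\label{eq:conv}
N_j^{d/2}b_j=20\sum_{i\ge j}2^{-(i-j)d/2}\,\delta_i.
\end{equation}

(i) If \eqref{eq:crit} fails, then $\sum_jN_j^{d/2}b_j=\infty$, so $\sum_j\delta_j=\infty$ by \eqref{eq:conv}. Take $\epsilon_j=\delta_j/(1+\sum_{i\le j}\delta_i)$. Then $\delta_j/\epsilon_j\to\infty$, and $\sum_j\epsilon_j=\infty$ by the Abel--Dini theorem. By the second Borel--Cantelli lemma, infinitely many $E_j$ occur w.p.~1. The sequence $(\zeta_n)$ is independent of these events. Conditioning on them and applying Fatou's lemma, we see that $\zeta_{4N_j}$ has a finite lower limit along the indices for which $E_j$ occurs. The right side of \eqref{eq:both} therefore exceeds $1$ for infinitely many of these indices.

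(ii) Here $\limsup_jN_j^{d/2}b_j>0$. By \eqref{eq:conv}, there is $\delta>0$ with $\delta_j\ge\delta$ for infinitely many $j$. Take all $\epsilon_j$ equal to a constant $\epsilon<\min\{1,c\delta e^{-2d}\}$. For those $j$, both criteria select the competitor on $E_j\cap\{\zeta_{4N_j}\le2d\}$. This event has probability at least $8^{-D}\epsilon/2$.

(iii) Now allow either ordering of $d$ and $D$. Take $\epsilon_j=1$ and $w_j=c_0N_j^{-\gamma}$ with $c_0$ small. Then \eqref{eq:mixex} is $O(n^{-\gamma})$, and infinitely many $E_j$ occur w.p.~1. By \eqref{eq:low}, $\limsup_n\log\hat L_n^k/\log n\ge D/2-\gamma$. Finally, $\log\hat L_n^{k^*}=o(\log n)$ w.p.~1. For $D>d$ this holds because $\zeta_n=O(\log\log n)$. For $D<d$ it follows from Theorem \ref{th:growth} with $\kappa=d\ge2$ and $\gamma\ge d/2$.
\end{proof}

\begin{rem}
Part (iii) singles out BIC among its multiples. The penalty $\frac\lambda2d_k\log n$ is not strongly consistent for that pair when $2\gamma<\lambda d+(1-\lambda)D$. The right side exceeds $d$ if $\lambda<1$ and $D>d$, or if $\lambda>1$ and $D<d$. In either case we can take $\gamma>d/2$, so that BIC is strongly consistent. Part (iii) also shows that penalty differences growing faster than $\log n$ can cause underfitting at every polynomial mixing rate. Under strong mixing they may be of any order $o(n)$ \citep[Proposition 11]{ybs}.
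\end{rem}

\section{Stochastic Volatility Models}\label{sec:sv}

The numerical study of \citet{ybs}, following \citet{pitt}, uses the model
\[
\mathcal{SVJ}:\qquad x_t=\phi x_{t-1}+\sigma W_t,\qquad y_t=e^{x_t/2}V_t+\sigma_JB_tJ_t,\qquad t\ge0,
\]
and its submodel $\mathcal{SV}$ without jumps. Here $x_{-1}=0$, the variables $W_t,V_t,J_t$ are standard Gaussian, $B_t$ is Bernoulli$(\alpha)$, and all are independent. We let $(\phi,\sigma,\sigma_J,\alpha)$ range over a non-degenerate box
\[
[-\bar\phi,\bar\phi]\times[\sigma_1,\sigma_2]\times[\sigma_3,\sigma_4]\times[0,\bar\alpha],\qquad\bar\phi,\bar\alpha<1,\quad\sigma_1,\sigma_3>0.
\]
Model $\mathcal{SV}$ has $\alpha=0$ and parameter $(\phi,\sigma)$. If it is correct, the truth lies on the boundary of $\mathcal{SVJ}$ and $\sigma_J$ is unidentified.

\begin{cor}\label{cor:sv}
Let the data come from an interior parameter of either $\mathcal{SV}$ or $\mathcal{SVJ}$. Then BIC is strongly consistent for the choice between the two models. So is the evidence, for priors as in Assumption \ref{as:ev}.
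\end{cor}

\begin{proof}
\emph{Mixing and the correct model.} Let $\varsigma=\sigma^2/(1-\phi^2)$. The $n$-step law from $x$ is $N(\phi^nx,\varsigma(1-\phi^{2n}))$, at total variation distance at most $C\bar\phi^n(1+|x|)$ from $N(0,\varsigma)$. Since $\EE_\theta|x_t|$ is bounded, Assumption \ref{as:mix} holds with a geometric rate. Assumption \ref{as:true} holds because $\sigma^2\le\varsigma$. Direct differentiation gives Assumption \ref{as:ev} with $H_t=C(1+x_{t-1}^2+x_t^2+y_t^4)$, which has all moments.

\emph{Separation.} We use the statistics $\cos(ay_0)$, $a\in\RR$, and $\cos(y_0)\cos(y_1)$. Their stationary means are smooth in $(\phi,\varsigma,\sigma_J,\alpha)$. Let $l_\varsigma$ be the density of $e^x$ for $x\sim N(0,\varsigma)$. The mean of $\cos(ay_0)$ is
\[
\int_0^\infty e^{-a^2v/2}\big\{(1-\alpha)l_\varsigma(v)+\alpha\,l_\varsigma(v-\sigma_J^2)\big\}\,dv.
\]
For $0<v<\sigma_3^2$ the expression in braces equals
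\[
(1-\alpha)(2\pi\varsigma)^{-1/2}v^{-1}\exp\{-(\log v)^2/(2\varsigma)\}.
\]
This function of $v$ determines $(\alpha,\varsigma)$, and its derivatives in $\alpha$ and $\varsigma$ are linearly independent. By uniqueness of Laplace transforms, the means of the statistics $\cos(ay_0)$ determine $(\alpha,\varsigma)$, and at each point two of them have a non-singular Jacobian in $(\alpha,\varsigma)$. They do not depend on $\phi$.

If $\mathcal{SVJ}$ is correct, the true $\alpha$ is positive. By compactness, finitely many of these statistics have a mean vector bounded away from $m_*$ on $\mathcal{SV}$. Thus \eqref{eq:vol} holds for every $\kappa$.

Suppose that $\mathcal{SV}$ is correct, so $d=2$. At $\alpha=0$ the mean of $\cos(y_0)\cos(y_1)$ is the stationary mean of $F(x_0)F(x_1)$, with $F(x)=\exp(-e^x/2)$. By Gaussian integration by parts, its derivative in $\phi$ at fixed $\varsigma$ is $\varsigma$ times the mean of $F'(x_0)F'(x_1)$, which is positive.

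All the means therefore match the truth exactly on the segment $\{\phi=\phi_*,\ \varsigma=\varsigma_*,\ \alpha=0\}$ and nowhere else. At each point of this segment, three of them have a non-singular Jacobian in $(\phi,\varsigma,\alpha)$. Compactness gives a statistic with
\[
|m(\theta)-m_*|\ge c\,(|\phi-\phi_*|+|\sigma-\sigma_*|+\alpha)
\]
on the whole box. So \eqref{eq:vol} holds with $\kappa=3$. In both cases Theorem \ref{th:main}(i) gives the claim for the evidence.

\emph{BIC.} Replace $\alpha$ by the coordinate $u=\alpha^{1/5}$, which leaves BIC unchanged. When $\mathcal{SV}$ is correct, \eqref{eq:vol} now holds with $\kappa=11/5$, which still exceeds $\max\{d,1+d/2\}=2$. We check Assumption \ref{as:bic}(b) with $r_k=5$ for both models.

The scores are conditionally centred, and those for $\phi$ and $\sigma$ have uniformly bounded moments of every order. Write $g=(1-u^5)g_0+u^5g_1$, where $g_0$ and $g_1$ are the centred Gaussian densities with variances $e^x$ and $e^x+\sigma_J^2$. Then $\partial_u\log g=5u^4(g_1-g_0)/g$, with $g_0/g\le(1-\bar\alpha)^{-1}$ and
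\[
\int(u^4g_1/g)^5g\,dy=\int(u^5g_1/g)^4g_1\,dy\le1.
\]
Also $\partial_{\sigma_J}\log g=(u^5g_1/g)\,\partial_{\sigma_J}\log g_1$. Its fifth absolute moment under $g$ is at most $\int|\partial_{\sigma_J}\log g_1|^5g_1\,dy\le C\sigma_3^{-5}$. As the mixing rate is geometric, Theorem \ref{th:main}(iii) applies.
\end{proof}

\section{Conclusions and Remarks}\label{sec:end}

Within the class described by Assumptions \ref{as:mix}--\ref{as:ev} and \ref{as:bic}(a), a mixing rate guarantees strong consistency of BIC and of the evidence if and only if $\sum_nn^{d/2-1}\beta(n)<\infty$. It guarantees weak consistency if and only if $n^{d/2}\beta(n)\to0$. The threshold has a simple reading. Both criteria charge the correct model a factor $n^{-d/2}$, and a wrong model can imitate the truth for $n$ steps with probability of order $\beta(n)$.

The necessity statements concern this class as a whole. A particular slowly mixing family may still be selected consistently; our counterexample relies on wrong parameters whose likelihood ratios do not decay exponentially. Under the moment alternative \ref{as:bic}(b), we do not know whether the factor $1-d_k/r_k$ in Theorem \ref{th:main}(iii) is needed. Finally, the proofs use the correct model as the reference for the likelihood ratios, so the case where every candidate is misspecified calls for other methods.

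\end{document}
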